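# A SHORT PROOF OF THE HINTERMÜLLER–HOPPE ERROR REPRESENTATION IN STATE CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** For tracking-type control of the Poisson equation with a pointwise upper bound on the state, Hintermüller and Hoppe split the discretization error in the objective into weighted residuals, a mismatch in complementarity, and data oscillations. This representation is obtained here, under the same hypotheses, by adding two identities: the sum of the adjoint equations tested with the difference of the states, and the difference of the state equations tested with the sum of the adjoint states. No Lagrangian, Hessian or Taylor expansion is needed. For linear elements on shape regular simplicial meshes, the accompanying elementwise residual bound is also proved, with a constant independent of the mesh size and of the interpolation operators.

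**AMS subject classifications.** 49K20, 65N30, 65N50

**Key words.** error representation, dual weighted residuals, pointwise state constraints, finite elements

## 1. Introduction

The subject of this note is the finite element error in the optimal value of

$$
\left\{\begin{array}{ll}
\text{minimize} & J(y,u)=\frac12\|y-z\|^2+\frac\alpha2\|u\|^2\quad\text{over }H_0^1(\Omega)\times L^2(\Omega),\\[2pt]
\text{subject to} & -\Delta y=u+f\ \text{ and }\ y\le b\quad\text{in }\Omega .
\end{array}\right.\tag{P}
$$

Here $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded Lipschitz domain with boundary $\Gamma$, $\alpha>0$, and $f,z\in L^2(\Omega)$. Fix $\max\{2,n\}<r<\infty$, let $s=r/(r-1)$, and put

$$V^r=H_0^1(\Omega)\cap W^{1,r}(\Omega),\qquad V^s=W_0^{1,s}(\Omega).$$

The condition $r>n$ gives the embedding $V^r\subset C(\bar\Omega)$, on which [8] also relies. The bound $b\in W^{1,r}(\Omega)$ is positive on $\Gamma$.

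As in [8], the starting point is a solution $(y,u,p,\lambda)\in V^r\times L^2(\Omega)\times V^s\times M(\bar\Omega)$ of the optimality system (cf. [4])

$$(\nabla y,\nabla v)-(u+f,v)=0\qquad\forall v\in H_0^1(\Omega),\tag{1.1a}$$

$$(\nabla w,\nabla p)+(y-z,w)+\langle\lambda,w\rangle=0\qquad\forall w\in V^r,\tag{1.1b}$$

$$\alpha u=p,\tag{1.1c}$$

$$\lambda\ge0,\qquad y\le b,\qquad\langle\lambda,y-b\rangle=0.\tag{1.1d}$$

The main theorem of Hintermüller and Hoppe [8, Theorem 2.2] is an exact formula for the difference between $J(y,u)$ and its discrete counterpart. Their proof introduces a continuous and a discrete Lagrangian and derives six auxiliary relations [8, (2.8)–(2.13)]. It then expresses the error through the Hessian, and finally converts the Hessian into residuals.

Formulas of this kind go back to Becker, Kapp and Rannacher [1] for problems without inequality constraints. The standard derivation applies the trapezoidal rule to the derivative of the Lagrangian; see [2] and [9, Propositions 1 and 3]. Benedix and Vexler [3] carried the Lagrangian approach over to state constraints.

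The closest earlier work is that of Günther and Hinze [6], continued in [7]. They obtain a representation with the same kind of residual and multiplier terms from the optimality system. As I recall their argument, it treats unperturbed data, factors the differences of squares in the objective, and then inserts and regroups the continuous and discrete equations. The idea of such a direct calculation should be credited to them. I have not compared the two texts line by line.

The simplification offered here is to test the state equations with the *sum* $p+p_h$ instead of the customary error $p-p_h$. Each of the two parts of the objective is then handled by one tested equation. When the two equations are added, a single term cancels, and what remains is already grouped into residuals, mismatch and oscillations. Perturbed data require no separate step.

Section 2 contains this proof, followed by an independent short proof of the Hessian formula [8, Theorem 2.1]. Section 3 proves the residual bound [8, Theorem 3.1] on simplicial meshes. No result of [8] is used. The approximations by which [8] makes the weights and the mismatch computable are not part of these theorems and are not discussed.

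*Notation.* The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The latter also denotes the integral of a product of functions in conjugate Lebesgue spaces, and a subscript indicates another domain of integration. The pairing of $M(\bar\Omega)$ with $C(\bar\Omega)$ is $\langle\cdot,\cdot\rangle$. The norm and seminorm of $W^{t,q}(S)$ are $\|\cdot\|_{t,q,S}$ and $|\cdot|_{t,q,S}$.

## 2. The error representation

Let $V_h\subset V^r$ be a linear subspace, and let $f_h,z_h\in L^2(\Omega)$ and $b_h\in C(\bar\Omega)$ be discrete data. Set

$$J_h(y_h,u_h)=\tfrac12\|y_h-z_h\|^2+\tfrac\alpha2\|u_h\|^2.$$

We consider $(y_h,u_h,p_h,\lambda_h)\in V_h^3\times M(\bar\Omega)$ with the residuals

$$R_y(v):=(\nabla y_h,\nabla v)-(u_h+f_h,v),\qquad v\in V^s\cap L^2(\Omega),\tag{2.1a}$$

$$R_p(w):=(\nabla w,\nabla p_h)+(y_h-z_h,w)+\langle\lambda_h,w\rangle,\qquad w\in V^r.\tag{2.1b}$$

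From the discrete optimality system we need only the equalities

$$R_y=R_p=0\ \text{ on }V_h,\qquad\alpha u_h=p_h,\qquad\langle\lambda_h,y_h-b_h\rangle=0.\tag{2.2}$$

They hold for the discretization in [8, (2.5)], with straight or curved elements. There $b_h$ is the nodal interpolant of $b$, and $\lambda_h$ is a nonnegative combination of Dirac measures at the vertices.

For $v_h,w_h\in V_h$, the terms of the representation are defined as in [8, (2.15), (2.20), (2.21), (2.23)]:

$$
\begin{aligned}
\operatorname{res}_h(v_h,w_h)&:=\tfrac12\big(R_y(v_h-p)+R_p(w_h-y)\big),\\
\psi_h&:=\tfrac12\big(\langle\lambda,y_h-b\rangle+\langle\lambda_h,b_h-y\rangle\big),\\
\operatorname{osc}_h^{(1)}&:=(y_h-z_h,z_h-z)+\tfrac12\|z-z_h\|^2+(f_h-f,p_h),\\
\operatorname{osc}_h^{(2)}&:=\tfrac12(f-f_h,p_h-p)+\tfrac12(z-z_h,y_h-y).
\end{aligned}
$$

We abbreviate

$$e:=y-y_h,\qquad P:=p+p_h,\qquad D:=(y-z)+(y_h-z_h).$$

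Collecting the factors of $f_h-f$ and $z_h-z$, the total oscillation reads

$$\operatorname{osc}_h:=\operatorname{osc}_h^{(1)}+\operatorname{osc}_h^{(2)}=\tfrac12(f_h-f,P)+\tfrac12(z_h-z,D).\tag{2.3}$$

The adjoint state need not lie in $H_0^1(\Omega)$, but it is still an admissible test function in the state equation. This routine fact is used tacitly in [8, (2.2)]. We include its proof for completeness.

LEMMA 2.1. *Equation* (1.1a) *holds for every* $v\in V^s\cap L^2(\Omega)$, *and in particular for* $v=P$.

*Proof.* Choose $\varphi_j\in C_c^\infty(\Omega)$ converging to $v$ in $V^s$ and almost everywhere, and let $\theta_k(t)=k\tanh(t/k)$. Testing (1.1a) with $\theta_k(\varphi_j)$ gives

$$(\theta_k'(\varphi_j)\nabla y,\nabla\varphi_j)=(u+f,\theta_k(\varphi_j)).$$

We have $\nabla y\in L^r$, $0\le\theta_k'\le1$ and $|\theta_k(t)|\le\min\{k,|t|\}$. Dominated convergence therefore lets us pass to the limit, first in $j$ and then in $k$. Finally, $P\in V^s\cap L^2(\Omega)$ by (1.1c). □

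THEOREM 2.2. *Assume* (1.1) *and* (2.2). *Then, for all* $v_h,w_h\in V_h$,

$$J(y,u)-J_h(y_h,u_h)=-\operatorname{res}_h(v_h,w_h)+\psi_h+\operatorname{osc}_h.\tag{2.4}$$

Taking for $v_h$ and $w_h$ the interpolants $i_h^pp$ and $i_h^yy$ of [8] gives [8, Theorem 2.2].

*Proof.* Add (1.1b) and (2.1b) with $w=e$. Subtract (1.1a) from (2.1a) with $v=P$. The results are

$$
\begin{aligned}
(D,e)&=R_p(e)-(\nabla e,\nabla P)-\langle\lambda+\lambda_h,e\rangle,\\
(u-u_h,P)&=R_y(P)+(\nabla e,\nabla P)+(f_h-f,P).
\end{aligned}
$$

Since $P=\alpha(u+u_h)$, factoring the differences of squares and inserting these two lines yields

$$
\begin{aligned}
2\big(J(y,u)-J_h(y_h,u_h)\big)&=(D,e+z_h-z)+(u-u_h,P)\\
&=\big[R_y(P)+R_p(e)\big]-\langle\lambda+\lambda_h,e\rangle+2\operatorname{osc}_h.
\end{aligned}\tag{2.5}
$$

The bracket equals $-2\operatorname{res}_h(v_h,w_h)$, because $R_y$ and $R_p$ vanish on $V_h$. Moreover, $-\langle\lambda+\lambda_h,e\rangle=2\psi_h$, because $\langle\lambda,y\rangle=\langle\lambda,b\rangle$ and $\langle\lambda_h,y_h\rangle=\langle\lambda_h,b_h\rangle$. □

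REMARK 2.1. *A Lagrangian proof, whether by Taylor expansion or by the trapezoidal rule, must relate the values of the Lagrangian to the objectives and its derivatives to the residuals. Perturbed data enter both steps, which is why* [8] *has two oscillation terms. The test function* $P=(p-p_h)+2p_h$ *does both jobs at once. Its first part is the usual weight, and its second part accounts for the state equation term in the value of the Lagrangian.*

REMARK 2.2. *Of the conditions* (2.2), *identity* (2.5) *uses only* $\alpha u_h=p_h$. *It therefore also holds for inexact discrete solutions that satisfy this relation.*

The Hessian formula [8, Theorem 2.1] is no longer needed as an intermediate step, but it too can be verified quickly. On $X=(V^s\cap L^2(\Omega))\times V^r\times L^2(\Omega)$ define, with the exact multiplier $\lambda$,

$$\mathcal L(\tilde p,\tilde y,\tilde u)=J(\tilde y,\tilde u)+(\nabla\tilde y,\nabla\tilde p)-(\tilde u+f,\tilde p)+\langle\lambda,\tilde y-b\rangle .$$

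Let $\mathcal L''$ be its constant Hessian, and write $x=(p,y,u)$ and $x_h=(p_h,y_h,u_h)$.

PROPOSITION 2.3. *Assume* (1.1) *and* (2.2). *Then*

$$J(y,u)-J_h(y_h,u_h)=-\tfrac12\mathcal L''(x_h-x,x_h-x)+\langle\lambda,y_h-b\rangle+\operatorname{osc}_h^{(1)}.$$

*Proof.* By (1.1) and Lemma 2.1, the quadratic functional $\mathcal L$ is stationary at $x$ and has the value $J(y,u)$ there. Hence

$$\mathcal L(x_h)=J(y,u)+\tfrac12\mathcal L''(x_h-x,x_h-x).$$

On the other hand, the definition of $\mathcal L$ and $R_y(p_h)=0$ give

$$\mathcal L(x_h)=J_h(y_h,u_h)+\operatorname{osc}_h^{(1)}+\langle\lambda,y_h-b\rangle.\qquad\square$$

## 3. Elementwise estimate of the weighted residuals

In this section $\Omega$ is polyhedral, and $\mathcal T_h$ is a conforming, shape regular simplicial mesh with element diameters $h_T$. The space $V_h$ consists of the continuous piecewise linear functions vanishing on $\Gamma$. We take $f_h\in L^r(\Omega)$, since otherwise the residual $\rho_T^{(1)}$ below is infinite on some element. The discrete multiplier is

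$$\lambda_h=\sum_a\kappa_a\delta_a,\qquad\kappa_a\ge0,$$

where $a$ always runs over interior vertices. Let $n_a$ be the number of elements containing $a$. Constants hidden in $\lesssim$ depend only on $n$, $r$, the parameter $\varepsilon$ below, $\operatorname{diam}\Omega$ and the shape regularity. In particular $n_a\lesssim1$.

For $\xi_h\in V_h$, let $j(\xi_h)=\frac12\nu_T\cdot(\nabla\xi_h|_T-\nabla\xi_h|_{T'})$ on a face shared by $T$ and $T'$, where $\nu_T$ is the outer normal of $T$. On $\Gamma$ let $j(\xi_h)=0$. For $q\in\{r,s\}$ put

$$
\begin{aligned}
\rho_{q,T}(g,\xi_h)&:=\big(\|g\|_{0,q,T}^q+h_T^{-q/2}\|j(\xi_h)\|_{0,q,\partial T}^q\big)^{1/q},\\
\omega_{q,T}(v)&:=\big(\|v\|_{0,q,T}^q+h_T^{q/2}\|v\|_{0,q,\partial T}^q\big)^{1/q}.
\end{aligned}
$$

Fix $0<\varepsilon<1-n/r$ and set $t=n/r+\varepsilon$. The local residuals and weights are

$$
\begin{aligned}
\rho_T^{(1)}&:=\rho_{r,T}(u_h+f_h,y_h),&\qquad\omega_T^{(1)}&:=\omega_{s,T}(v_h-p),\\
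\rho_T^{(2)}&:=\rho_{s,T}(y_h-z_h,p_h),&\omega_T^{(2)}&:=\omega_{r,T}(w_h-y),\\
\rho_T^{(3)}&:=\textstyle\sum_{a\in T}\kappa_a/n_a,&\omega_T^{(3)}&:=\|w_h-y\|_{t,r,T}.
\end{aligned}
$$

These are the quantities of [8, (3.2), (3.3)], with $1/n_a$ read inside the sum. In [8, (3.2b)] the jump is printed with the $L^r(\partial T)$-norm. The theorem below implies that version too, since $\|\cdot\|_{0,s,\partial T}\lesssim\|\cdot\|_{0,r,\partial T}$.

THEOREM 3.1. *In the setting of this section, assume* (1.1) *and* (2.2). *Then, for all* $v_h,w_h\in V_h$,

$$|\operatorname{res}_h(v_h,w_h)|\lesssim\sum_{T\in\mathcal T_h}\big(\rho_T^{(1)}\omega_T^{(1)}+\rho_T^{(2)}\omega_T^{(2)}+\rho_T^{(3)}\omega_T^{(3)}\big).\tag{3.1}$$

*Proof.* Let $\{q,q'\}=\{r,s\}$, $g\in L^q(\Omega)$, $\xi_h\in V_h$ and $v\in V^{q'}$. Elementwise integration by parts and Hölder's inequality give

$$|(\nabla\xi_h,\nabla v)\pm(g,v)|=\Big|\sum_T\big((j(\xi_h),v)_{\partial T}\pm(g,v)_T\big)\Big|\le\sum_T\rho_{q,T}(g,\xi_h)\,\omega_{q',T}(v).\tag{3.2}$$

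Applying this to both residuals, with $w:=w_h-y$, we get

$$2|\operatorname{res}_h(v_h,w_h)|\le\sum_T\big(\rho_T^{(1)}\omega_T^{(1)}+\rho_T^{(2)}\omega_T^{(2)}\big)+\sum_a\kappa_a|w(a)|.\tag{3.3}$$

It remains to bound the last sum. On the reference simplex $\hat T$, the space $W^{t,r}(\hat T)$ embeds continuously into $C(\hat T)$, because $0<t<1$ and $tr>n$ [5, Theorem 8.2]. By affine scaling,

$$|w(a)|\lesssim h_T^{-n/r}\|w\|_{0,r,T}+h_T^\varepsilon|w|_{t,r,T}\lesssim h_T^{-n/r}\omega_T^{(2)}+\omega_T^{(3)}\qquad\text{for every }T\ni a.\tag{3.4}$$

The nodal basis function $\phi_a$ satisfies $\omega_{r,T}(\phi_a)^r\lesssim h_T^n+h_T^{r/2+n-1}\lesssim h_T^n$, since $r>2$. From $R_p(\phi_a)=0$ and (3.2) we thus obtain

$$\kappa_a=-(\nabla\phi_a,\nabla p_h)-(y_h-z_h,\phi_a)\lesssim\max_{T\ni a}h_T^{n/r}\rho_T^{(2)}.\tag{3.5}$$

Let $T_a$ attain this maximum. We also have $\kappa_a\le n_a\rho_{T_a}^{(3)}$. Multiplying (3.4) for $T=T_a$ by $\kappa_a$ therefore gives

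$$\kappa_a|w(a)|\lesssim\rho_{T_a}^{(2)}\omega_{T_a}^{(2)}+\rho_{T_a}^{(3)}\omega_{T_a}^{(3)}.$$

Each element occurs as $T_a$ for at most $n+1$ vertices, so summing over $a$ proves (3.1). □

REMARK 3.1. *Up to* (3.3), *this is the standard argument, also followed in* [8]. *There the embedding into* $C(T)$ *is then applied on the element itself, where its constant is at least* $|T|^{-1/r}$, *as constant functions show. Estimate* (3.5) *compensates for this factor without using any property of the interpolation operators.*

REMARK 3.2. *Since* $y$ *is continuous, one may take its nodal interpolant for* $w_h$. *The last sum in* (3.3) *then vanishes, so* (3.1) *holds with the constant* $1/2$ *and without the third product.*
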